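# A Logarithmic Barrier for Explicit Scale-Invariant Steps in a Tikhonov Scheme for Split Feasibility and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

Reich and Taiwo solve split feasibility and fixed point problems by alternating a Tikhonov-regularized gradient-projection step with an Ishikawa step for an $L$-Lipschitzian pseudocontraction $T$. They leave open the rate of convergence and the effect of the regularization parameter. We replace the Ishikawa step by any fixed, memoryless step which evaluates $T$ a bounded number of times and chooses its coefficients in a coordinate-free, scale-invariant way. For every such step, every $L>1$ and every admissible nonincreasing null sequence of regularization parameters, we construct a consistent problem on which the residual of the $n$th iterate is not $O((\log n)^{-q})$. The exponent $q$ depends only on the step and on $L$. Conversely, if the regularization parameters decay at least polynomially, then every power of $1/\log n$ is attained by an Ishikawa step. In that case the attainable last-iterate rates are thus completely determined.

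*Keywords:* Convergence rate, Hilbert space, Ishikawa iteration, pseudocontractive mapping, split feasibility problem.

*2020 Mathematics Subject Classification:* 47H09, 47H05, 47J25, 65K15.

## 1. Introduction

Suppose that $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and that $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex. The split feasibility problem of Censor and Elfving [6] asks for a point of $C$ which $A$ maps into $Q$. Byrne [3] solved it by a gradient-projection method, and Xu [22] added a Tikhonov term to this method.

Given also $T:H_1\to H_1$ and $S:H_2\to H_2$, the split feasibility and fixed point problem is to find a point of

$$\Gamma:=\{x\in C\cap Fix(T): Ax\in Q\cap Fix(S)\}. \tag{1}$$

Here $S$ is nonexpansive and $T$ is an $L$-Lipschitzian pseudocontraction. We measure the error at $x$ by

$$\operatorname{res}(x):=\operatorname{dist}(x,C)+\|x-Tx\|+\operatorname{dist}(Ax,Q)+\|Ax-SAx\|.$$

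Mann's iteration can fail for such a mapping $T$ [8], so algorithms for (1) usually evaluate $T$ several times per iteration. Chen et al. [7] used the two evaluations of Ishikawa [12], and Wongsasinchai [21] used three. Both algorithms compute four projections per iteration. Reich and Taiwo [15] reduced this number to two by means of the scheme

$$\begin{cases}u_n=P_C\big(x_n-\gamma_n\nabla f^S(x_n)-\gamma_n\tau_nx_n\big),\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nT\big((1-\beta_n)u_n+\beta_nTu_n\big),\end{cases} \tag{2}$$

where $\nabla f^S:=A^*(I-SP_Q)A$. They proved weak convergence for summable $\{\tau_n\}$. In their concluding section they proposed to study the rate of convergence and its dependence on the decay of $\{\tau_n\}$.

The closest earlier results suggest a polynomial rate. For Lipschitzian monotone operators, the last iterate of the extragradient method has residual $O(n^{-1/2})$. This was proved by Gorbunov, Loizou and Gidel [11] for equations, and by Cai, Oikonomou and Zheng [5] for variational inequalities. It matches the lower bound of Golowich et al. [10] for stationary linear methods. For cyclic projections onto convex sets, Reich and Zalas [16, Theorem 3.2] obtained the rate $o(n^{-1/4})$. Slow last iterates are known for a class of learning algorithms in matrix games [4], but these algorithms accumulate past gradients.

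In this paper we show that (2), with constant $\alpha_n,\beta_n,\gamma_n$, has no polynomial last-iterate rate, and that the Ishikawa step is not to blame. We allow any *explicit step* in its place (Definition 2.1). Such a step has no memory, does not depend on $n$ and evaluates $T$ a bounded number of times. Its coefficients are arbitrary scale-invariant functions of the inner products it has observed, so line searches and self-adaptive rules are included. For $L>1$ and constant $\gamma_n$ we prove the following.

- For each explicit step there is an exponent $q$ such that, for every admissible nonincreasing null sequence $\{\tau_n\}$, some consistent problem has $\operatorname{res}(x_n)\ne O((\log n)^{-q})$. This happens even with $Q=H_2$, $S=I$ and $C$ a linear subspace (Theorem 3.4).
- If moreover $\tau_n=O(n^{-a})$ for some $a>0$, then some explicit step guarantees $\operatorname{res}(x_n)=O(\varepsilon_n)$ *if and only if* $\liminf_n\varepsilon_n(\log n)^q>0$ for some $q$ (Corollary 3.7).

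By contrast, the implicit step $(2I-T)^{-1}$ gives the rate $O(n^{-1/2})$ for suitable $\{\tau_n\}$.

Section 2 contains definitions and tools, and Section 3 the main results. Section 4 applies them to monotone equations with convex constraints. Section 5 gives examples which mark the limits of the barrier, and Section 6 concludes the paper.

## 2. Preliminaries

Let $H$ be a real Hilbert space. A mapping $F:H\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$, and $T$ is *pseudocontractive* if $I-T$ is monotone. If $F$ is monotone and $\kappa$-Lipschitzian, then $I-F$ is $\sqrt{1+\kappa^2}$-Lipschitzian. A mapping $J$ is *firmly nonexpansive* if

$$\|Jx-Jy\|^2\le\|x-y\|^2-\|(x-Jx)-(y-Jy)\|^2\quad\forall x,y\in H.$$

Metric projections have this property. So does $(2I-T)^{-1}$, which is everywhere defined when $T:H\to H$ is a continuous pseudocontraction [1].

**Definition 2.1.** An *explicit step* $E$ with $s$ evaluations is a family of real functions $\varphi_{ij}$, $1\le j\le i\le s$, where $\varphi_{ij}$ is defined on the $i\times i$ matrices and $\varphi_{ij}(\lambda G)=\varphi_{ij}(G)$ for all $\lambda>0$. Given $T:H\to H$ and $u\in H$, put $v^1:=u$ and, for $i=1,\dots,s$,

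$$f^i:=v^i-Tv^i,\qquad G_i:=\big(\langle f^j,f^k\rangle\big)_{j,k\le i},\qquad v^{i+1}:=u-\sum_{j\le i}\varphi_{ij}(G_i)f^j .$$

The result of the step is $E_Tu:=v^{s+1}$.

The functions $\varphi_{ij}$ need not be continuous or bounded, and they may be chosen with knowledge of $L$. Constant functions give the Mann, Ishikawa, Noor, SP and extragradient steps, and all explicit Runge–Kutta steps. For instance, the Ishikawa step is $v^2=u-\beta f^1$, $v^3=u-\alpha\beta f^1-\alpha f^2$. A step with nonconstant coefficients appears in Section 4.

**Lemma 2.2.** *Suppose that $E$, applied to some mapping at the point $0$, produces $v^1,\dots,v^{s+1}$ and $f^1,\dots,f^s$. Let $U$ be a linear isometry from the span of the $f^i$ into $H$, and let $z>0$ and $u\in H$. If $(I-T)(u+zUv^i)=zUf^i$ for all $i\le s$, then $E_Tu=u+zUv^{s+1}$.*

**Proof.** By induction on $i$, the $i$th point produced for $T$ is $u+zUv^i$ and the $i$th Gram matrix is $z^2G_i$. Hence the coefficients are unchanged. □

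For a given $\ell>0$ we use the quadratic form

$$\Omega(w,g):=\langle w,g\rangle-\tfrac1\ell\|g\|^2=\tfrac1\ell\Big(\tfrac{\ell^2}4\|w\|^2-\big\|g-\tfrac\ell2w\big\|^2\Big). \tag{3}$$

**Lemma 2.3.** *Let $\mathcal G\subset H\times H$ be nonempty, and suppose that $\Omega(\xi-\xi')\ge0$ for all $\xi,\xi'\in\mathcal G$. Then $\mathcal G$ lies in the graph of a monotone $\ell$-Lipschitzian mapping $M:H\to H$.*

**Proof.** By (3), the rule $w\mapsto g-\frac\ell2w$, where $(w,g)\in\mathcal G$, defines an $\frac\ell2$-Lipschitzian mapping. By the Kirszbraun–Valentine theorem [13, 19], it extends to $H$ with the same constant. Adding $\frac\ell2I$ gives $M$. □

The next lemma switches on a rotation near one line only, while preserving monotonicity.

**Lemma 2.4.** *Let $X=W\oplus X_0$, where $W$ is a complex Hilbert space regarded as a real one. Let $e^1,\dots,e^s\in X_0$ span distinct lines, let $r\le s$, and let $0<\nu_0\le\omega$. There is a function $\chi:X\to[0,1]$, equal to $1$ near $e^r$ and to $0$ near the other $e^i$, such that*

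$$N(x):=\tfrac{\nu_0}2x+\mathrm i\,\omega\chi(x)P_Wx$$

*is positively homogeneous, monotone and $2\omega$-Lipschitzian.*

**Proof.** For $x\ne0$ put $\varrho(x):=\operatorname{dist}(x,\mathbb Re^r)/\|x\|$. Then $\|P_Wx\|\le\varrho(x)\|x\|$, and $\|\nabla\varrho(x)\|\le1/\|x\|$ wherever $\varrho(x)>0$. Since $\int_0^1dt/t=\infty$, there is a $C^1$ function $\chi_0:[0,1]\to[0,1]$ which equals $1$ near $0$, vanishes near $\varrho(e^i)$ for $i\ne r$, and satisfies $\omega t|\chi_0'(t)|\le\nu_0/2$. Put $\chi:=\chi_0\circ\varrho$ and $\chi(0):=0$.

Away from $0$, the derivative of $N$ is the sum of $\frac{\nu_0}2I$, a skew operator of norm at most $\omega$, and an operator of norm at most $\nu_0/2$. The claims follow by integration along segments and the continuity of $N$ at $0$. □

## 3. Main results

We study the following family of schemes.

**Algorithm 3.1.** *Let $H_1,H_2,C,Q,A$ be as in Section 1. Let $S:H_2\to H_2$ be nonexpansive, let $T:H_1\to H_1$ be an $L$-Lipschitzian pseudocontraction, and assume that $\Gamma\neq\emptyset$. Given an explicit step $E$, compute*

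$$\begin{cases}x_1\in C,\\ u_n=P_C\big(x_n-\gamma\nabla f^S(x_n)-\gamma\tau_nx_n\big),\\ x_{n+1}=E_Tu_n,\quad n\in\mathbb N,\end{cases} \tag{4}$$

*where*

(i) *$\{\tau_n\}\subset[0,\infty)$ is nonincreasing and tends to $0$;*

(ii) *$\gamma>0$ and $\gamma(\tau_1+\|A\|^2)<1$.*

Condition (i) allows $\tau_n\equiv0$, as well as summable and nonsummable sequences.

The plan of the lower bound is as follows. We first find a configuration of points and values which can be deformed while its Gram matrix stays fixed. The step cannot detect such a deformation, and we hide in it a direction in which the step expands distances. This expansion allows a small residual of long duration to be converted, with bounded loss, into a larger residual of much shorter duration. About $\log\log n$ conversions concentrate the residual near time $n$.

The first lemma is a resisting-oracle argument in the spirit of Nemirovsky and Yudin [14].

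**Lemma 3.2.** *Let $E$ be an explicit step with $s$ evaluations and let $\ell>0$. There are a Euclidean space $V$ with a basis $f^1,\dots,f^{s'}$, where $s'\le s$, distinct points $v^i=-\sum_{j<i}a_{ij}f^j$ and a point $v^+=-\sum_jb_jf^j$ such that*

$$\big\|f^i-f^j-\tfrac\ell2(v^i-v^j)\big\|\le\tfrac\ell4\|v^i-v^j\|\quad\forall i,j. \tag{5}$$

*Moreover, for all $T:H\to H$, $u\in H$, $z>0$ and all linear isometries $U:V\to H$,*

$$(I-T)(u+zUv^i)=zUf^i\ \ \forall i\quad\Longrightarrow\quad E_Tu=u+zUv^+. \tag{6}$$

**Proof.** Let $e_1,\dots,e_s$ be the standard basis of $\mathbb R^s$. Run $E$ from $v^1=0$ and answer its $i$th query by

$$f^i:=e_1+\frac\ell2v^i+\frac{\ell}{4\sqrt s}\sum_{j=2}^i\operatorname{dist}\big(v^i,\{v^1,\dots,v^{j-1}\}\big)e_j .$$

The sum may be extended to $j=s$, because the added terms vanish. Hence $f^i=F_0(v^i)$ for a single mapping $F_0$ such that $F_0-\frac\ell2I$ is $\frac\ell4$-Lipschitzian. This gives (5).

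By induction, $v^i\in\operatorname{span}\{e_1,\dots,e_{i-1}\}$ and $f^i\in\operatorname{span}\{e_1,\dots,e_i\}$. If $v^i$ differs from all earlier points, then $\langle f^i,e_i\rangle\neq0$. If $v^i$ repeats an earlier point, then $f^i$ repeats its value. Deleting the repetitions therefore leaves linearly independent values. Let $V$ be their span and put $v^+:=v^{s+1}$. Lemma 2.2 gives (6). □

The second lemma constructs the slow part of the orbit. The numbers $z_k$ will be proportional to the residuals.

**Lemma 3.3.** *For each $\eta\in(0,1]$ there is $q>0$ with the following property. Let $\delta\in(0,1)$, let $\{\theta_k\}\subset[0,1)$ be a nonincreasing null sequence, and let $\mathcal N\subset\mathbb N$ be infinite. Then there are a real Hilbert space $Y$, points $y_k\in Y$ for $k\in\mathbb N\cup\{\infty\}$, and numbers $z_k>0$ for $k\in\mathbb N$ such that, with*

$$d_k:=y_k-\frac{y_{k+1}}{1-\theta_k},\qquad Z_k:=z_k^2,\qquad d_\infty:=0,\qquad Z_\infty:=0,$$

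*the following hold:*

(a) $\langle d_k-d_l,y_k-y_l\rangle\ge|Z_k-Z_l|-\eta(Z_k+Z_l)$ *for all* $k,l\in\mathbb N\cup\{\infty\}$;

(b) $\|d_k\|\le\delta z_k$ *for all* $k\in\mathbb N$;

(c) $|z_k-z_{k+1}/(1-\theta_k)|\le\delta z_k$ *for all* $k\in\mathbb N$;

(d) $\sup_{n\in\mathcal N}z_n(\log n)^q=\infty$.

**Proof.** We write $\lesssim$ for an inequality up to an absolute constant, and $\lesssim_\eta$ if the constant depends on $\eta$. Call a pair of sequences $(y,Z)$ a *profile*. The sum of profiles $(y^j,Z^j)$ with weights $c_j>0$ is defined by $y_k=\bigoplus_j\sqrt{c_j}\,y^j_k$ and $Z_k=\sum_jc_jZ_k^j$. Properties (a) and (b) pass to convergent sums.

*Step 1: scalar profiles.* Given $\mu\in(0,1)$ and real numbers $y_1,y_\infty$, define $\{y_k\}\subset\mathbb R$ by requiring $d_k=\mu e_k$, where $e_k:=y_k-y_\infty$. Put $Z_k:=\eta\mu e_k^2$. Then $d_k^2=(\mu/\eta)Z_k$. Also (a) holds with $\eta/2$ in place of $\eta$, because

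$$\eta|e_k^2-e_l^2|\le(e_k-e_l)^2+\tfrac{\eta^2}2(e_k^2+e_l^2).$$

*Step 2: a background profile.* In Steps 2–4 we fix a large $n$. Let $m$ be the largest integer below $n$ with $m\theta_{n-m}\le1$. Note that $m\to\infty$ as $n\to\infty$. Take the scalar profile with $\mu=1/(6m)$, $y_1=0$ and $y_\infty=-1$. Then

$$e_1=1,\qquad e_{k+1}=\theta_k+(1-\theta_k)(1-\mu)e_k .$$

The right-hand side is nondecreasing in both $\theta_k$ and $e_k\in[0,1]$. Induction therefore gives $(1-\mu)e_k\le e_{k+1}\le e_k$.

We also have $1-e_{k+1}\le(1-\theta_k)(1-e_k)+\mu$. For $k<n-m$, the maximality of $m$ gives $\theta_k>1/(m+1)$. Hence $1-e_{n-m}\le(m+1)\mu$, and so $1-e_n\le(2m+1)\mu\le\frac12$. Since $(1-\mu)^2\ge\exp(-1/m)$, we obtain

$$e_k^2\ge\tfrac14\min\{1,\exp((n-k)/m)\}\quad\forall k\in\mathbb N. \tag{7}$$

*Step 3: pulses.* Define the integer $J$ by $2^{J+1}\le m<2^{J+2}$. Fix $1\le j\le J$ and put $h:=2^j$ and $t_j:=\min\{3^j,2^J\}$, so that $h\le t_j\le m/2$. We always write $t:=n-k$. With $\varsigma(x):=1/(1+\exp(-x))$, set

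$$a_k:=\sqrt{2\varsigma(t/h)},\qquad Z_k:=\tfrac12(a_k^2-a_{k+1}^2)=\int_{(t-1)/h}^{t/h}\varsigma'(x)\,dx .$$

We have $\varsigma'=\varsigma(1-\varsigma)$, and both $\log\varsigma$ and $\log\varsigma'$ are $1$-Lipschitzian. It follows that

$$\max\Big\{\frac{a_k}{a_l},\frac{Z_k}{Z_l}\Big\}\le\exp\frac{|k-l|}h,\qquad a_k^2\lesssim hZ_k\ \text{ if }t\le2h,\qquad Z_k\lesssim\frac h{t^2}\ \text{ if }t\ge h. \tag{8}$$

Let $\lambda:=\log(1+\eta/2)$. Normalized translates of a Gaussian provide unit vectors $\xi_k\in L^2(\mathbb R)$ with

$$g_{kl}:=\langle\xi_k,\xi_l\rangle=\exp\Big(-\frac{(k-l)^2}{\lambda h^2}\Big).$$

Completing the square gives

$$g_{kl}\exp(2|k-l|/h)\le1+\eta/2. \tag{9}$$

The $j$th *pulse* is the profile $(y,Z)$ with

$$y_k:=\kappa_ka_k\xi_k,\qquad \kappa_k:=\min\{1,\max\{0,2-t/t_j\}\},\qquad y_\infty:=0 .$$

We claim that, for an absolute constant $c$,

$$\langle d_k-d_l,y_k-y_l\rangle\ge|Z_k-Z_l|-\tfrac\eta2(Z_k+Z_l)-c(\pi_k+\pi_l), \tag{10}$$

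where

$$\pi_k:=\frac{t_j}{t^2}\mathbf 1_{\{t>t_j\}}+\frac{a_k^2}m,\qquad\pi_\infty:=0.$$

Let $k$ and $l$ be finite. If $y_{k+1}\ne0$, then $t\le2t_j\le m$, and so $\theta_k\le1/m$. By (8) and (9), $|\langle y_{k+1},y_k-y_l\rangle|\le3a_k^2$. Thus replacing $d_k$ and $d_l$ by $y_k-y_{k+1}$ and $y_l-y_{l+1}$ changes the left-hand side of (10) by $\lesssim\pi_k+\pi_l$. After this replacement, the left-hand side is at least

$$\tfrac12\big(\|y_k-y_l\|^2-\|y_{k+1}-y_{l+1}\|^2\big).$$

Next, $|\kappa_{k+1}-\kappa_k|+(1-\kappa_k^2)Z_k\lesssim\pi_k$ by (8). Replacing $\kappa_{k+1},\kappa_{l+1}$ by $\kappa_k,\kappa_l$ therefore causes another error $\lesssim\pi_k+\pi_l$, and turns the last expression into

$$\kappa_k^2Z_k+\kappa_l^2Z_l-\kappa_k\kappa_lg_{kl}(a_ka_l-a_{k+1}a_{l+1}).$$

By (8),

$$0\le a_ka_l-a_{k+1}a_{l+1}=Z_k\frac{a_l+a_{l+1}}{a_k+a_{k+1}}+Z_l\frac{a_k+a_{k+1}}{a_l+a_{l+1}}\le2\exp\Big(\frac{2|k-l|}h\Big)\min\{Z_k,Z_l\}.$$

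Now (10) follows from (9) and the identity $Z_k+Z_l=|Z_k-Z_l|+2\min\{Z_k,Z_l\}$. For $l=\infty$ the same argument applies, with all terms involving $l$ absent.

Finally, $\|\xi_k-\xi_{k+1}\|\lesssim_\eta1/h$, $\ a_k-a_{k+1}\le a_k/h$ and $|\kappa_{k+1}-\kappa_k|\le1/h$. Together with $\theta_k\le1/m$ for $t\le2t_j$, these bounds give

$$\|d_k\|^2\lesssim_\eta4^{-j}a_k^2\,\mathbf 1_{\{t\le2t_j\}}. \tag{11}$$

*Step 4: a burst at time $n$.* Let $p\ge1$ and $20\le j_0\le J$. We mark the quantities of the $j$th pulse by a superscript. Add the pulses $j_0\le j\le J$ with weights $j^p$, and the background profile with weight $6J^{p+2}/\eta$. The resulting profile has

$$Z_k=\frac{J^{p+2}e_k^2}m+\sum_{j=j_0}^Jj^pZ_k^j .$$

By (8), applied to the $i$th pulse,

$$i^p/t\lesssim Z_k\quad\text{if } 2^i<t\le2^{i+1}\text{ and } j_0\le i\le J. \tag{12}$$

We first sum the errors in (10). Since $(a_k^j)^2\le2\min\{1,\exp(t/m)\}$, inequality (7) gives $\sum_jj^p(a_k^j)^2/m\le8Z_k/J$. If $t>2^J$, then (7) also gives

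$$\sum_jj^pt_j/t^2\le J^{p+1}2^{-J}\lesssim Z_k/J.$$

Now let $t\le2^J$, and suppose that $t_j<t$ for some $j\ge j_0$. Choose $i$ as in (12). Every such $j$ satisfies $t_j=3^j<2^{i+1}$, and hence $j\le2i/3$, because $i\ge20$. Therefore

$$\sum_{j:\,t_j<t}\frac{j^pt_j}{t^2}\le\frac32\Big(\frac23\Big)^p\frac{i^p}t\lesssim\Big(\frac23\Big)^pZ_k .$$

Altogether,

$$\sum_jj^p\pi_k^j\lesssim\big((2/3)^p+1/J\big)Z_k .$$

By (10) and Step 1, we can thus fix $p$, *depending only on $\eta$*, so that (a) holds whenever $J$ is large.

Next we show that $j^p\|d_k^j\|^2\lesssim_\eta(3/4)^jZ_k$. For $t\le2^j$ this follows from (11) and (8). For $2^j<t\le2t_j$ it follows from (11) and (12), since then $3^{-j}\le2/t$ and $j\le i\le J$. For larger $t$ we have $d_k^j=0$. Consequently,

$$\|d_k\|^2\lesssim_\eta\big((3/4)^{j_0}+1/m\big)Z_k .$$

By (8) and Step 2, we also have $|Z_{k+1}-Z_k|\lesssim(2^{-j_0}+1/m)Z_k$.

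Fix $j_0$ large in terms of $\eta$ and $\delta$. For every large $n$, the profile then satisfies (a), (b) and

$$|Z_{k+1}-Z_k|\le\tfrac\delta2Z_k,\qquad Z_n\ge c_1,\qquad \sup_{k\le\infty}\big(\|y_k\|^2+Z_k\big)\le c_2(\log n)^{p+2}, \tag{13}$$

where $c_1,c_2>0$ do not depend on $n$. The bound on $Z_n$ comes from the pulse $j_0$.

*Step 5: superposition.* Choose large $n_1<n_2<\cdots$ in $\mathcal N$ with $\sum_i1/\log n_i<\infty$. Add the bursts at these times with weights $(\log n_i)^{-p-3}$. By (13) the sum converges. It satisfies (a), (b), the first inequality in (13), and (d) with $q:=(p+4)/2$. Since $\theta_k\to0$, it also satisfies

$$\big|Z_k-Z_{k+1}/(1-\theta_k)^2\big|\le\delta Z_k \tag{14}$$

for all but finitely many $k$.

The scalar profile with $y_1=1$, $y_\infty=0$ and $\mu=\eta\delta^2/4$ satisfies (a) and (b). It has $Z_{k+1}=(1-\theta_k)^2(1-\mu)^2Z_k>0$, so it satisfies (14) for all $k$, with $\delta/2$ in place of $\delta$. Adding it with a sufficiently large weight makes (14) true for all $k$. Since $|1-x|\le|1-x^2|$ for $x\ge0$, (14) implies (c). □

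**Theorem 3.4.** *Let $E$ be an explicit step with $s$ evaluations and let $L>1$. There is $q>0$, depending only on $E$ and $L$, with the following property. Let $\{\tau_n\}$ satisfy* (i)*, let $\gamma>0$ with $\gamma\tau_1<1$, and let $\mathcal N\subset\mathbb N$ be infinite. Then there are data as in Algorithm* 3.1 *and a point $x_1\in C$ such that*

$$\sup_{n\in\mathcal N}\,(\log n)^q\operatorname{res}(x_n)=\infty .$$

*One may take $Q=H_2$, $S=I$, $C$ a closed linear subspace of codimension at most $s$, and $I-T$ Lipschitzian with constant $\sqrt{L^2-1}$.*

**Proof.** We take $Q=H_2$, $S=I$ and any $A$ satisfying (ii). Then $\nabla f^S=0$. If $C$ is a subspace and $\theta_k:=\gamma\tau_{k+1}$, then (4) becomes

$$u_1=(1-\gamma\tau_1)x_1,\qquad u_{k+1}=(1-\theta_k)P_CE_Tu_k. \tag{15}$$

In particular, $u_1\in C$ can be prescribed. Put $\ell:=\frac12\sqrt{L^2-1}$, apply Lemma 3.2 and let $b:=\sum_jb_j$. We shall construct a monotone $2\ell$-Lipschitzian mapping $F$ with a zero in $C$, and set $T:=I-F$.

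The space will be $H_1=C\oplus V$. For a linear operator $B:V\to C$ with $\|B\|\le\frac12$, put

$$D_B:=(I-B^*B)^{1/2},\qquad U_Bv:=(Bv,D_Bv).$$

Then $U_B:V\to H_1$ is an isometry, $\|D_Bv\|\ge\frac12\|v\|$, and $D_B$ is a Lipschitzian function of $B$. By (6), the step behaves in the same way for all $B$.

*Case 1: $b\le0$.* Let $C=\mathbb R$ and define $B$ by $Bf^i=\epsilon$ for all $i$, where $\epsilon>0$. Consider the pairs

$$\big((y,0)+U_Bv^i,\ U_Bf^i\big)\quad(y\ge0,\ i\le s')\qquad\text{and}\qquad\big((-R,0),\,0\big).$$

On the difference of two pairs of the first kind, $\Omega$ equals $\Omega(D_B(v^i-v^j),D_B(f^i-f^j))$. This vanishes if $i=j$. If $i\neq j$, it is positive for small $\epsilon$, by (3) and (5). On the difference of such a pair and the last pair, $\Omega$ equals $\epsilon(y+R)+\Omega(v^i,f^i)$, which is positive for large $R$.

Lemma 2.3 now provides $F$, with $F(-R,0)=0$. Starting from $u_1=0$, (6) and (15) give $u_k=(y_k,0)$ with $y_{k+1}=(1-\theta_k)(y_k-b\epsilon)\ge0$. If $v^+\ne0$, then $\operatorname{dist}(x_{k+1},C)\ge\frac12\|v^+\|$ for all $k$. If $v^+=0$, then $\|Fx_{k+1}\|=\|f^1\|$ for all $k$. So the assertion holds with $q=1$.

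*Case 2: $b>0$.* We proceed in four steps.

*Step 1: an expanding direction.* We use stage-dependent multipliers, as in the AN-stability theory of Runge–Kutta methods [2]. Fix $r$ with $b_r\neq0$. For $\omega>0$ and $\nu\in\mathbb C$, define

$$\lambda_j:=\nu+\mathrm i\omega\mathbf 1_{\{j=r\}},\qquad c_i:=1-\sum_{j<i}a_{ij}\lambda_jc_j,\qquad\Lambda(\nu):=1-\sum_jb_j\lambda_jc_j .$$

Then $\Lambda$ is a polynomial in $\nu$, and

$$|\Lambda(0)|=|1-\mathrm ib_r\omega|>1,\qquad|\Lambda(\omega)|^2=1-2b\omega+O(\omega^2).$$

Fix $\omega\le\ell/5$ so small that $|\Lambda(\omega)|<1$ and that $|c_i|\ge\frac12$ whenever $|\nu|\le2\omega$. There is $\nu_0\in(0,\omega)$ with $|\Lambda(\nu_0)|=1$.

The image under $\Lambda$ of the disc $|\nu-\nu_0|<\nu_0/4$ is open and meets the unit circle. It therefore contains a point of the circle which is not a critical value of $\Lambda$. Hence there are a nondegenerate closed arc $\mathcal A$ of the circle and a continuous function $\nu$ from $\mathcal A$ into this disc with $\Lambda(\nu(\zeta))=\zeta$. From now on $\nu$, $\lambda_j$ and $c_i$ are functions on $\mathcal A$.

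Let $W:=L^2(\mathcal A;\mathbb C)$, with normalized arc length, and let $\psi_k(\zeta):=\zeta^k$. The number $\|\psi_k-\psi_l\|$ depends only on $|k-l|$, is positive for $k\ne l$, and tends to $\sqrt2$ as $|k-l|\to\infty$. Thus

$$\inf_{k\ne l}\|\psi_k-\psi_l\|>0. \tag{16}$$

*Step 2: a stationary pattern.* Let $X:=W\oplus\mathbb R\oplus V$, and let $N$ be given by Lemma 2.4 for the vectors $e^i=(0,1,v^i)$. For small $\epsilon>0$, define $B_k^0:V\to W$ by $B_k^0f^i:=\epsilon\lambda_ic_i\psi_k$. Then $\|B_k^0\|\le\frac14$ and

$$B^0_kv^i=\epsilon(c_i-1)\psi_k,\qquad B^0_kv^+=\epsilon(\psi_{k+1}-\psi_k). \tag{17}$$

The operator $D:=D_{B_k^0}$ does not depend on $k$, because multiplication by $\zeta$ is an isometry. Put

$$w_k^i:=(\epsilon c_i\psi_k,\,1,\,Dv^i),\qquad g_k^i:=(\epsilon\lambda_ic_i\psi_k,\,0,\,Df^i)-N(w_k^i),\qquad\xi_k^i:=(w_k^i,g_k^i).$$

As $\epsilon\to0$, $w_k^i\to e^i$ uniformly in $k$. So for small $\epsilon$ we have $\chi(w_k^i)=\mathbf 1_{\{i=r\}}$, and

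$$g_k^i=\Big(\big(\nu-\tfrac{\nu_0}2\big)\epsilon c_i\psi_k,\ -\tfrac{\nu_0}2,\ D\big(f^i-\tfrac{\nu_0}2v^i\big)\Big).$$

Let $i\ne j$. As $\epsilon\to0$, $\Omega(\xi_k^i-\xi_l^j)$ tends, uniformly in $k$ and $l$, to

$$\Omega\big(v^i-v^j,\ f^i-f^j-\tfrac{\nu_0}2(v^i-v^j)\big).$$

This limit is positive by (3) and (5), since $\nu_0/2<\ell/4$. Fix $\epsilon$ so small that the numbers $\Omega(\xi_k^i-\xi_l^j)$, $i\neq j$, have a positive lower bound.

For $i=j$ we use $\operatorname{Re}(\nu-\nu_0/2)\ge\nu_0/4$, $\ |\nu-\nu_0/2|\le3\nu_0/4$ and $\nu_0\le\ell/5$. They give

$$\Omega(\xi_k^i-\xi_l^i)\ge\tfrac{\nu_0}8\|\epsilon c_i(\psi_k-\psi_l)\|^2 .$$

By (16), there is therefore $\eta_0>0$ such that $\Omega(\xi_k^i-\xi_l^j)\ge4\eta_0$ whenever $(k,i)\ne(l,j)$.

Every quadratic form satisfies

$$\Omega(z\xi-z'\xi')=zz'\,\Omega(\xi-\xi')+(z-z')\big(z\Omega(\xi)-z'\Omega(\xi')\big).$$

The $\xi_k^i$ are bounded, and $2zz'\ge z^2+z'^2-|z^2-z'^2|$ for $z,z'\ge0$. Hence there is $K\ge\eta_0$ such that

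$$\Omega(z\xi_k^i-z'\xi_l^j)\ge2\eta_0(z^2+z'^2)-K|z^2-z'^2| \tag{18}$$

for all $z,z'\ge0$ and $(k,i)\ne(l,j)$. Everything chosen so far depends only on $E$ and $L$.

*Step 3: the orbit.* Apply Lemma 3.3 with $\eta:=\eta_0/K$, the set $\{n\in\mathbb N:n+1\in\mathcal N\}$ and a small $\delta$. This determines $q$ in terms of $E$ and $L$. Below, the constants in $O(\cdot)$ depend only on $E$ and $L$. After multiplying all $y_k$ by $\sqrt{bK}$, we have $\|d_k\|=O(\delta)z_k$ and

$$\tfrac1b\langle d_k-d_l,y_k-y_l\rangle\ge K|Z_k-Z_l|-\eta_0(Z_k+Z_l). \tag{19}$$

Let $C:=Y\oplus W\oplus\mathbb R$, so that $H_1=C\oplus V=Y\oplus X$. Define points of $C$ by

$$u_k:=(y_k,\,z_k\epsilon\psi_k,\,z_k),\qquad h_k:=\frac1{bz_k}\Big[(y_k,\,z_k\epsilon\psi_{k+1},\,z_k)-\frac{u_{k+1}}{1-\theta_k}\Big].$$

By (b) and (c), $\|h_k\|=O(\delta)$. Define $B_k:V\to C$ by $B_kf^i:=B_k^0f^i+h_k$. For small $\delta$ we have $\|B_k\|\le\frac12$, and we put $U_k:=U_{B_k}$. By (17),

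$$P_C(u_k+z_kU_kv^+)=u_k+z_kB_k^0v^+-bz_kh_k=\frac{u_{k+1}}{1-\theta_k}. \tag{20}$$

*Step 4: the mapping.* Extend $N$ to $Y\oplus X$ by $N(y,x):=(0,Nx)$. Consider the pairs

$$\Xi_k^i:=\big(u_k+z_kU_kv^i,\ \ z_kU_kf^i-N(u_k+z_kU_kv^i)\big)$$

and $\Xi_\infty:=(x^*,0)$, where $x^*:=(y_\infty,0)\in Y\oplus X$ lies in $C$.

Since $N$ is Lipschitzian and positively homogeneous, the $X$-components of $\Xi_k^i$ form the pair $z_k(\xi_k^i+O(\delta))$. Its $Y$-components form the pair $(y_k+O(\delta)z_k,\ d_k/b)$. Thus, for $(k,i)\ne(l,j)$, (18) and (19) give

$$\begin{aligned}\Omega(\Xi_k^i-\Xi_l^j)&=\Omega(z_k\xi_k^i-z_l\xi_l^j)+\tfrac1b\langle d_k-d_l,y_k-y_l\rangle+O(\delta)(Z_k+Z_l)\\&\ge(\eta_0-O(\delta))(Z_k+Z_l).\end{aligned}$$

The same estimate holds for $\Xi_k^i-\Xi_\infty$, by (18) with $z'=0$ and (19) with $l=\infty$. Fix $\delta$ so small that all these numbers are nonnegative.

Let $M$ be given by Lemma 2.3 and put $F:=M+N$. Then $F$ is monotone and $2\ell$-Lipschitzian, $Fx^*=0$, and

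$$F(u_k+z_kU_kv^i)=z_kU_kf^i\quad\forall k,i.$$

By (6), $E_Tu_k=u_k+z_kU_kv^+$. By (20), $\{u_k\}$ is an orbit of (15). Finally, $v^+\neq0$ because $b\ne0$, and

$$\operatorname{res}(x_{k+1})\ge\operatorname{dist}(x_{k+1},C)=z_k\|D_{B_k}v^+\|\ge\tfrac12z_k\|v^+\| .$$

The assertion now follows from (d). □

We next show that logarithmic rates are attained. Let $E$ be the Ishikawa step with

$$0<\alpha\le\beta<\frac1{1+\sqrt{1+L^2}},\qquad\text{so that}\quad\sigma^2:=\frac{\beta^2L^2}{1-2\beta}<1. \tag{21}$$

Let $\Phi:=E_TP_C(I-\gamma\nabla f^S)$. In the next two results, $c$ denotes constants depending only on $\alpha,\beta,\gamma,L,\|A\|$ and $\{\tau_n\}$. The following lemma is a two-point version of the estimates in [15].

**Lemma 3.5.** *Assume* (21)*. There is a function $r:H_1\to[0,\infty)$, vanishing on $\Gamma$, such that $\operatorname{res}(x)+\|x-\Phi x\|\le c\,r(x)$ and*

$$\|\Phi x-\Phi x'\|^2\le\|x-x'\|^2-(r(x)-r(x'))^2+\sigma^2(r(x)+r(x'))^2 \tag{22}$$

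*for all $x,x'\in H_1$. If $x^*\in\Gamma$ and $R:=\max\{\|x_1-x^*\|,\|x^*\|\}$, then the iterates of Algorithm* 3.1 *satisfy*

$$\|x_n-x^*\|\le R,\qquad\|x_{n+1}-\Phi x_n\|\le cR\tau_n .$$

**Proof.** Let $F:=I-T$. To each $x$ we attach the vectors

$$a:=Ax-SP_QAx,\qquad b:=Ax-P_QAx,\qquad t:=x-\gamma A^*a,\qquad u:=P_Ct,$$

$$v:=u-\beta Fu,\qquad e:=Tu-Tv,\qquad g:=Fu+e=\beta Fu+Fv .$$

Thus $\Phi x=u-\alpha g$ and $\|e\|\le\beta L\|Fu\|$. Let $\Delta$ denote the difference of the values at $x$ and $x'$.

As $S$ is nonexpansive and $P_Q$ is firmly nonexpansive, $2\langle A\Delta x,\Delta a\rangle\ge\|\Delta a\|^2+\|\Delta b\|^2$. Hence

$$\|\Delta t\|^2\le\|\Delta x\|^2-\gamma(1-\gamma\|A\|^2)\|\Delta a\|^2-\gamma\|\Delta b\|^2. \tag{23}$$

Also $\|\Delta u\|^2\le\|\Delta t\|^2-\|\Delta(t-u)\|^2$. The monotonicity of $F$ gives

$$2\langle\Delta g,\Delta u\rangle\ge2\beta\langle\Delta Fv,\Delta Fu\rangle=\beta\big(\|\Delta g\|^2+(1-2\beta)\|\Delta Fu\|^2-\|\Delta e\|^2\big).$$

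Since $\alpha\le\beta$, it follows that

$$\|\Delta E_Tu\|^2\le\|\Delta u\|^2-\alpha\beta(1-2\beta)\|\Delta Fu\|^2+\alpha\beta\|\Delta e\|^2. \tag{24}$$

Define

$$r(x)^2:=\gamma(1-\gamma\|A\|^2)\|a\|^2+\gamma\|b\|^2+\|t-u\|^2+\alpha\beta(1-2\beta)\|Fu\|^2 .$$

Then $\sqrt{\alpha\beta}\,\|e\|\le\sigma r(x)$. Combining the three estimates and using the triangle inequality in the product space, we obtain (22). The bound on $\operatorname{res}(x)+\|x-\Phi x\|$ follows from

$$\|x-u\|\le\gamma\|A\|\|a\|+\|t-u\|,\qquad\|Ax-SAx\|\le\|a\|+\|b\|$$

and the Lipschitz continuity of $T$.

By (ii), inequality (23), with $\gamma/(1-\gamma\tau_n)$ in place of $\gamma$, shows that $I-\gamma\nabla f^S-\gamma\tau_nI$ is $(1-\gamma\tau_n)$-Lipschitzian. Inequality (24) is valid for any two points of $H_1$, so $E_T$ does not increase the distance to $x^*$. Therefore

$$\|x_{n+1}-x^*\|\le(1-\gamma\tau_n)\|x_n-x^*\|+\gamma\tau_n\|x^*\|,$$

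and $\|x_n-x^*\|\le R$ by induction. The last claim holds because $E_T$ is Lipschitzian and $\|x_n\|\le2R$. □

**Theorem 3.6.** *In Algorithm* 3.1*, let $E$ be the Ishikawa step with parameters* (21)*, and let $\tau_n=O(n^{-a})$ for some $a>0$. With $R$ as in Lemma* 3.5*,*

$$\operatorname{res}(x_n)\le cR(\log n)^{-q_0}\quad(n\ge2),\qquad\text{where}\quad q_0:=\frac12\log_2\frac{1+3\sigma^2}{4\sigma^2}>0 .$$

**Proof.** We may assume that $a\le1$. Fix $n$ and put $m:=\lfloor n^{a/2}\rfloor$, $r_k:=r(x_k)$ and $\epsilon_k:=\|x_{k+1}-\Phi x_k\|$. Let

$$\Sigma(h):=\sum_{n-h<k\le n}r_k^2,\qquad\mathcal E:=\sum_{n-m<k\le n}\epsilon_k\le cRn^{-a/2}.$$

We shall repeatedly use the inequality $\|x\|^2\le\|y\|^2+2\|x\|\|x-y\|$. Together with (22) for $x'=x^*$, it gives

$$(1-\sigma^2)\Sigma(m)\le R^2+2R\mathcal E. \tag{25}$$

Define $h_0:=1$ and $h_{j+1}:=2\cdot32^jh_j^2$, so that $\log_2h_j=6\cdot2^j-5j-6$. Suppose that $h_{j+1}\le m$, and write $h=h_j$ and $h'=h_{j+1}$. By the pigeonhole principle there are $l\in\{h,2h,\dots,4^jh\}$ and then $t\in\{l,2l,\dots,8^jhl\}$ such that

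$$\Sigma(l+h)-\Sigma(l)\le4^{-j}\Sigma(h'),\qquad\Sigma(t+l)-\Sigma(t)\le\frac{\Sigma(h')}{8^jh}. \tag{26}$$

Note that $t+l\le h'$. Apply (22) to $x_k$ and $x_{k-l}$, and sum over $n-t<k\le n$. This yields

$$0\le\|x_{n-t+1}-x_{n-t+1-l}\|^2+\sum_{n-t<k\le n}\big[\sigma^2(r_k+r_{k-l})^2-(r_k-r_{k-l})^2\big]+8R\mathcal E .$$

By the Cauchy–Schwarz inequality and (26), the first term is at most

$$c\,l\,\big(\Sigma(t+l)-\Sigma(t)\big)+4R\mathcal E\le c2^{-j}\Sigma(h')+4R\mathcal E .$$

For $k>n-h$ we bound the bracket by $-(1-\sigma^2)r_k^2+4r_kr_{k-l}$. By (26), these terms contribute at most $-(1-\sigma^2)\Sigma(h)+4\cdot2^{-j}\Sigma(h')$. For $k\le n-h$ we bound the bracket by $2\sigma^2(r_k^2+r_{k-l}^2)$. These terms contribute at most $4\sigma^2(\Sigma(h')-\Sigma(h))$.

With $\vartheta:=4\sigma^2/(1+3\sigma^2)<1$, we conclude that

$$\Sigma(h_j)\le\vartheta(1+c2^{-j})\Sigma(h_{j+1})+12R\mathcal E .$$

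Let $j$ be the largest index with $h_j\le m$. Since $\prod_i(1+c2^{-i})<\infty$, iteration and (25) give

$$r_n^2=\Sigma(1)\le c(\vartheta^jR^2+R\mathcal E).$$

Finally, $h_{j+1}\ge n^{a/2}$ implies $2^j\ge\frac a{24}\log_2n$, and $\vartheta^j=(2^j)^{-2q_0}$. □

**Corollary 3.7.** *Let $L>1$ and $\gamma>0$. Let $\{\tau_n\}$ satisfy* (i)*, with $\gamma\tau_1<1$ and $\tau_n=O(n^{-a})$ for some $a>0$. For a sequence $\{\varepsilon_n\}$ of positive numbers, the following are equivalent:*

(A) *there is an explicit step such that $\operatorname{res}(x_n)=O(\varepsilon_n)$ for all data and starting points allowed in Algorithm* 3.1*;*

(B) *$\liminf_{n\to\infty}\varepsilon_n(\log n)^q>0$ for some $q>0$.*

*The constant in* (A) *is allowed to depend on the data and the starting point.*

**Proof.** Assume (B). Since $q_0\to\infty$ as $\beta\to0$, Theorem 3.6 gives (A) for an Ishikawa step with small $\beta$.

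Assume (A), and let $q$ be the exponent which Theorem 3.4 assigns to the step. If (B) fails, then $\mathcal N:=\{n:\varepsilon_n(\log n)^q\le1\}$ is infinite. Theorem 3.4 then provides a problem for which $\operatorname{res}(x_n)/\varepsilon_n$ is unbounded, a contradiction. □

## 4. An application

### 4.1. Monotone equations with convex constraints

Let $F:H\to H$ be monotone and $\kappa$-Lipschitzian, and consider the problem of finding $u\in C$ with $Fu=0$. A standard approach combines the hyperplane projection step of Solodov and Svaiter [18] with a projection onto $C$; see Wang, Wang and Xu [20].

With the search direction $-Fu_n$ and a parameter $\rho>0$, it reads as follows. Let $\beta_n$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $v_n:=u_n-\beta_nFu_n$ satisfies $\langle Fv_n,Fu_n\rangle\ge\rho\beta_n\|Fu_n\|^2$. Then set

$$u_{n+1}=P_C\Big(u_n-\frac{\langle Fv_n,u_n-v_n\rangle}{\|Fv_n\|^2}Fv_n\Big), \tag{27}$$

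where the fraction is read as $0$ if $Fv_n=0$.

**Theorem 4.1.** *For all $\kappa,\rho>0$ there are $q>0$, a real Hilbert space $H$, a closed subspace $C$ of finite codimension, a monotone $\kappa$-Lipschitzian mapping $F$ with a zero in $C$, and a point $u_1\in C$ such that the sequence* (27) *satisfies*

$$\limsup_{n\to\infty}\,(\log n)^q\|Fu_n\|=\infty .$$

**Proof.** The line search accepts every $\beta\le1/(\kappa+\rho)$, so it needs a bounded number of evaluations. Both the test and the fraction in (27) are scale-invariant functions of the Gram matrix of the observed values. Hence, for $\kappa$-Lipschitzian $F$, the argument of $P_C$ in (27) is $x_{n+1}=E_{I-F}u_n$ for an explicit step $E$.

Apply Theorem 3.4 with $L=\sqrt{1+\kappa^2}$ and $\tau_n\equiv0$. Since $\|x_{n+1}-u_n\|\le\|Fu_n\|$, we have $\operatorname{res}(x_{n+1})\le(2+\kappa)\|Fu_n\|$, and the result follows. □

## 5. Examples

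The following examples show that polynomial rates return when certain hypotheses of Theorem 3.4 are dropped.

**Example 5.1 (implicit steps, and $L=1$).** In (4), replace $E_T$ by $J:=(2I-T)^{-1}$. If $L=1$, one may instead take the explicit step $J:=\frac12(I+T)$. In both cases $J$ is firmly nonexpansive and $\|u-Tu\|\le(2+L)\|u-Ju\|$. Thus Lemma 3.5 holds with $\sigma=0$, once the last term of $r(x)^2$ is replaced by $\|u-Ju\|^2$. In particular,

$$r(x_n)^2\le\|x_n-x^*\|^2-\|\Phi x_n-x^*\|^2\le2R\|x_n-\Phi x_n\| .$$

If $\tau_n\equiv0$, then $s_n:=\|x_{n+1}-x_n\|$ is nonincreasing and square summable. Hence $\operatorname{res}(x_n)=O(n^{-1/4})$, as in [16].

If $\gamma\tau_n=2/(n+n_0)$, with $n_0$ large enough for (ii), we argue as in [17]. With $k=n+n_0$,

$$s_n\le\frac{k-2}k\,s_{n-1}+\frac{4R}{k(k-1)}.$$

Multiplying by $k(k-1)$ and summing gives $s_n=O(1/n)$. Hence $\operatorname{res}(x_n)=O(n^{-1/2})$. By Theorem 3.4, for $L>1$ no explicit step retains either rate, however well it approximates $(2I-T)^{-1}$.

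**Example 5.2 (a scheme which does not treat $T$ separately).** The operator $G:=(I-T)+(I-P_C)+\nabla f^S$ is monotone and Lipschitzian, and it vanishes on $\Gamma$. In the notation of Lemma 3.5,

$$\langle Gx,x-x^*\rangle\ge\operatorname{dist}(x,C)^2+\tfrac12\big(\|a\|^2+\|b\|^2\big).$$

Since $\|x-Tx\|\le\|Gx\|+\operatorname{dist}(x,C)+\|A\|\|a\|$, it follows that $\operatorname{res}(x)=O(\|Gx\|^{1/2})$ on bounded sets.

For small $\lambda>0$, the iterates $x_{n+1}=x_n-\lambda G(x_n-\lambda Gx_n)$ are bounded and satisfy $\|Gx_n\|=O(n^{-1/2})$. This is proved in [11] by an argument which does not involve the dimension. So this scheme, which needs four projections per iteration, has $\operatorname{res}(x_n)=O(n^{-1/4})$.

## 6. Conclusions

For constant step sizes, $L>1$ and nonincreasing regularization parameters with at least polynomial decay, the worst-case last-iterate residual of the Reich–Taiwo scheme lies between two powers of $1/\log n$. The lower bound persists for every explicit step in the sense of Definition 2.1 and for every admissible nonincreasing null sequence of regularization parameters. Neither additional stages, nor scale-invariant line searches, nor a different decay of the regularization can therefore produce a polynomial rate.

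These results concern the last iterate. For summable $\{\tau_n\}$, the argument for (25) shows that the best of the first $n$ iterates of the Reich–Taiwo scheme has residual $O(n^{-1/2})$. We have not determined the exact exponent for a given step. Steps which use memory, randomness, the iteration number or an absolute length scale are not covered by Theorem 3.4.
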